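# Sparse witnesses and the cost of exact POMDP updates with few actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Littman, Cassandra, and Kaelbling showed that exact dynamic-programming updates in partially observable Markov decision processes (POMDPs) are hard even when the result has few vectors. Their proof needs an unbounded number of actions, whereas their experiments fix the numbers of actions and input vectors. We determine the output-sensitive complexity of the update in the latter setting. With $L$ input bits, $|A|$ actions, $|\Gamma|$ input vectors, and $N$ output vectors, $t$ successive updates can be performed in time $(L+N)^{O(\Phi\log 2N)}$, where $\Phi=|A|^t|\Gamma|/\log|\Gamma|$. This is quasi-polynomial for fixed $\Phi$, however large the per-action and intermediate value functions are. Under the exponential time hypothesis, the exponent is optimal up to an absolute constant for every choice of $|A|,|\Gamma|\ge2$ and $t\ge1$. The algorithm rests on a new witness theorem: an incomplete value function always errs at a mixture of one fixed information state with a few system states.

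## 1 Introduction

An exact update of a POMDP value function can produce exponentially many vectors, so its cost should be measured against the size of its output. The witness algorithm of Littman, Cassandra, and Kaelbling [13] does this for each action separately. Those authors also showed that the update as a whole cannot be done in time polynomial in the input and output unless $\mathcal{RP}=\mathcal{NP}$. However, their reduction spends one action on each clause of a formula. Their experiments use four actions and ten input vectors, and only the state and observation spaces grow.

In this paper, we ask how hard the update is in that setting. It turns out to lie between the polynomial and the $\mathcal{NP}$-hard problems, if the exponential time hypothesis holds. We give a quasi-polynomial algorithm, which makes no assumption about the dynamics or rewards, and a matching lower bound. Both extend to any fixed number of updates. The result concerns worst-case complexity, and we report no experiments.

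## 2 Problem Formulation

We use the notation of [13]. A POMDP has finite sets $S$, $Z$, and $A$ of system states, observations, and actions, reward vectors $r(a)$, and a discount factor $0\le\beta\le1$. The entry $P(z,a)[i,j]$ is the probability that action $a$ leads from $i$ to $j$ and produces $z$. The set $X$ of *information states* consists of the distributions on $S$, and $e_i$ is the one concentrated on $i$. All data are rational, and $\log$ denotes the logarithm to base two.

For a finite non-empty $F\subset\mathbb R^S$ and any $y\in\mathbb R^S$, let

$$v_F(y)=\max_{\gamma\in F}\,y\cdot\gamma,\qquad F^y=\{\gamma\in F: y\cdot\gamma=v_F(y)\}.$$

We call $F^y$ the *tie set* at $y$. A vector $\gamma$ is *useful* in $F$ if $F^x=\{\gamma\}$ for some $x\in X$, and such an $x$ is a *witness* for $\gamma$. We need the following facts [13, Lemma 1 and Theorem 2].

**Lemma 1** *For each $x\in X$, the lexicographically largest vector of $F^x$ is useful. The useful vectors represent $v_F$ on $X$, and they belong to every subset of $F$ that does so.*

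Let $H$ be the dynamic-programming operator and let $v=v_\Gamma$. Define

$$G_0=\Gamma,\qquad G_{i+1}=\bigcup_{a\in A}\Big(r(a)+\sum_{z\in Z}\beta P(z,a)\,G_i\Big),\tag{1}$$

where a sum of sets consists of all sums of one vector from each set. Then $G=G_t$ represents $H^tv$ [15]. Its elements are the values of the depth-$t$ policy trees whose leaves are labeled by vectors of $\Gamma$.

**Problem Statement** *Given a POMDP, a set $\Gamma$, and an integer $t\ge1$, compute the set $\Gamma'$ of useful vectors of $G$.*

The case $t=1$ is the problem studied in [13]. We write $L$ for the number of bits in the POMDP and $\Gamma$, and we put

$$N=|\Gamma'|,\qquad \Phi=\frac{|A|^t\,|\Gamma|}{\log|\Gamma|}.$$

We assume $|A|\ge2$ and $|\Gamma|\ge2$, which can be arranged by repeating an action or adding a dominated vector. Note that $\Phi$ does not depend on $|S|$ or $|Z|$.

## 3 Computational Complexity

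This section states our upper and lower bounds and then describes the geometric fact behind them.

Existing bounds for one update do not help when $|S|$ and $|Z|$ both grow. Enumeration [14] examines $|A||\Gamma|^{|Z|}$ vectors. Cheng's linear support algorithm [5] visits the vertices of linear regions, and methods of this kind are output-polynomial when the dimension is fixed [2]. The witness algorithm and incremental pruning [4] construct the useful vectors of every action. They can therefore take exponential time with $|A|=|\Gamma|=2$ and $N=1$: it suffices to add a dominating action to the example in [13, Theorem 3]. Quasi-polynomial planning is known under an observability assumption [9], but that result concerns near-optimal policies.

**Theorem 1** *There is a deterministic algorithm that computes $\Gamma'$ for every instance in time*

$$(L+N)^{O(\Phi\log 2N)},$$

*where the implied constant is absolute.*

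Section 4 gives the algorithm. On the *polynomially output-bounded* families of [13], where $N\le L^{O(1)}$, its running time is $L^{O(\Phi\log L)}$.

The *exponential time hypothesis* (ETH) [10] asserts that, for some $\eta>0$, no algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\eta\nu})$. It implies that the exponent above has the right dependence on all of its parameters.

**Theorem 2** *Assume ETH. There is a $\delta>0$ such that, for all fixed $|A|\ge2$, $|\Gamma|\ge2$, and $t\ge1$, no algorithm for computing $\Gamma'$ runs in time $O(L^{\delta\Phi\log L})$ on the instances with $N\le|S|$. Under randomized ETH, this holds even for algorithms that need only be correct on those instances.*

In particular, under ETH the guarantee of the witness algorithm for one action does not extend to two actions and two input vectors. That case concerns a pair of zonotopes. The closest earlier lower bound is due to Froese, Grillo, Hertrich, and Stargalla [8], who measure the cost of zonotope containment in terms of the dimension. Theorem 2 instead controls the size of the output.

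The next theorem shows that bounding only one of $|A|$ and $|\Gamma|$ is not enough. Its case $|\Gamma|=2$ is essentially the hardness result of [13].

**Theorem 3** *Let $t=1$, and fix either $|A|=2$ or $|\Gamma|=2$. If $\Gamma'$ can be computed in time quasi-polynomial in $L+N$, then 3-SAT can be decided in quasi-polynomial time.*

Since Theorem 1 does not charge for intermediate value functions, it also settles the ordinary finite-horizon problem, in which no set $\Gamma$ is supplied.

**Theorem 4** *Theorems 1 and 2 hold, with $\Phi=|A|^T/\log|A|$, for computing the minimal representation of the optimal value function with horizon $T\ge2$ and zero terminal value.*

Theorems 2–4 are proved in Appendix A.3.

The reason that few actions help is that a high-dimensional tie must then involve many vectors.

**Theorem 5** *There is an absolute integer constant $c$ with the following property. Let $M$ be an $|S|\times|S|$ matrix and let $y\in\mathbb R^S$. If the convex hull of $(MG)^y$ has dimension $d$ and $m$ vertices, then $d\le c\,\Phi\log m$.*

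The proof, in Appendix A.1, adapts the method by which Figiel, Lindenstrauss, and Milman [7] relate cotype, Gaussian averages, and the face numbers of symmetric polytopes. Related limitations on building or approximating a simplex by sums and convex hulls are due to Valerdi [16] and to Bakaev, Brunck, and Yehudayoff [1].

Littman, Cassandra, and Kaelbling exhibit a value function with at most $2n+1$ vectors and a linear region with $2^n$ vertices, using $2n+1$ actions. Theorem 5 shows that nothing similar happens when $\Phi$ is fixed.

**Theorem 6** *For each $\gamma\in\Gamma'$, every vertex of the linear region $\{x\in X:\gamma\in G^x\}$ has at most $1+c\,\Phi\log N$ non-zero components.*

**Proof:** Let $x$ be a vertex with support $I$, and let $M$ set the components outside $I$ to zero. Then $(MG)^x=M(G^x)$. Among vectors supported on $I$, the point $x$ is determined by its ties and by $\sum_ix[i]=1$. The hull of $(MG)^x$ therefore has dimension at least $|I|-1$.

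Each vertex of this hull is the only maximizer in $MG$ at some information state near $x$ with support $I$. Since $\Gamma'$ contains a maximizer of $G$ at that information state, the vertex lies in $M\Gamma'$. The hull thus has at most $N$ vertices, and Theorem 5 applies. □

Appendix A.3 shows, without any complexity assumption, that this bound is tight up to a constant factor.

## 4 The Sparse-Witness Algorithm

We first give the outer loop and its subroutines, then justify the stopping rule, and finally bound the running time.

The algorithm grows a set $U\subseteq\Gamma'$ by looking for information states at which $v_U<v_G$. Theorem 6 suggests trying only those of small support. By itself this is not a stopping rule, because the regions of $v_U$ are not those of $v_G$, a missing vector may be tied at every vertex of its region, and $N$ is unknown.

We handle these difficulties with a *base point* $p\in X$, defined below. For $J\subseteq S$, let

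$$X_J=\operatorname{conv}\big(\{p\}\cup\{e_i:i\in J\}\big).$$

The algorithm, shown in Table 1, applies Cheng's vertex test to each $X_J$ for which $J$ is small compared with $\Phi\log|U|$.

```
update(Γ, t) := {
    U := {best(p)}
    while ((γ := missing(U)) ≠ false) add γ to U
    return U
}

missing(U) := {
    s := an integer with cΦ log|U| < s ≤ cΦ log|U| + 2
    foreach J ⊆ S with |J| ≤ s
        foreach x ∈ probes(U, J) {
            γ := best(x)
            if (x · γ > v_U(x)) then return γ
        }
    return false
}
```

Table 1: The sparse-witness algorithm.

The subroutine `probes` describes a point $x\in X_J$ by $|J|+1$ non-negative weights that sum to one. For each $\gamma\in U$, the weights for which $\gamma\in U^x$ form a polytope. The subroutine returns the points that correspond to the vertices of these polytopes. The function $v_G-v_U$ is convex on each polytope, so it is positive somewhere in $X_J$ only if it is positive at a probe.

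The subroutine `best`$(x)$ returns the lexicographically largest vector of $G^x$, which is useful by Lemma 1. Order vectors lexicographically by $(x\cdot\gamma,\gamma[1],\ldots,\gamma[|S|])$, and write $\max_x$ for the maximum in this order. The order is invariant under translation, so the maximum of a sum of sets is the sum of their maxima. By Equation 1, the routine in Table 2 therefore returns $\max_x(MG_i)$. For $t=1$, this is the construction of [13, Theorem 6].

```
best(x) := top(x, identity matrix, t)

top(x, M, i) := {
    if (i = 0) then return max_x {Mγ : γ ∈ Γ}
    return max_x {M r(a) + Σ_z top(x, βM P(z,a), i−1) : a ∈ A}
}
```

Table 2: Finding a useful vector that is maximal at $x$.

We now choose $p$. Let $S=\{1,\ldots,n\}$. Let $Q$ be the product of the denominators in the input, and let the integer $R\ge1$ bound the absolute values of the rewards and of the components of the vectors in $\Gamma$. For $\gamma,\gamma'\in G$, the vector $Q^{t+1}(\gamma-\gamma')$ is integral, with components of absolute value at most $B=2(t+1)RQ^{t+1}$. Put $\rho=(nB)^{n+1}+1$, and let $p\in X$ have $p[i]$ proportional to $\rho^{-i}$.

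It is convenient to work with unnormalized points $y\ge p$. For such a point, let $J(y)=\{i:y[i]>p[i]\}$, and let $D(y)$ be the linear span of the differences of vectors in $G^y$.

**Lemma 2** *If $y\ge p$, then no non-zero vector of $D(y)$ vanishes on $J(y)$.*

**Proof:** Choose a basis of $D(y)$ among the vectors $Q^{t+1}(\gamma-\gamma')$ with $\gamma,\gamma'\in G^y$. If the claim fails, their restrictions to $J(y)$ are linearly dependent. Cramer's rule gives a dependence with integer coefficients of absolute value at most $(nB)^n$. The same combination of the full vectors is a non-zero integer vector $u\in D(y)$. It vanishes on $J(y)$, and its components have absolute value at most $\rho-1$.

The first non-zero term of $p\cdot u$ outweighs the sum of all later ones, so $p\cdot u\ne0$. But $y\cdot u=0$ by the definition of $D(y)$, and $(y-p)\cdot u=0$ because $y-p$ is supported on $J(y)$. This is a contradiction. □

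**Lemma 3** *If $y\ge p$, then every vertex $\gamma$ of $\operatorname{conv}G^y$ has a witness in $X_{J(y)}$.*

**Proof:** Choose $u$ so that $\gamma$ is the only maximizer of $u\cdot\gamma'$ over $\gamma'\in G^y$. This property depends only on the functional that $u$ induces on $D(y)$. By Lemma 2, we may therefore take $u$ to be supported on $J(y)$.

For small $\epsilon>0$, the point $y'=y+\epsilon u$ has $G^{y'}=\{\gamma\}$, and $y'-p$ is non-negative and supported on $J(y)$. Normalizing $y'$ gives the witness. □

For $\gamma\in G$, consider the polyhedron $Y_\gamma=\{y\ge p:\gamma\in G^y\}$. By Lemma 2, the constraints that are tight at $y\in Y_\gamma$ have rank $n-|J(y)|+\dim D(y)$. The smallest face of $Y_\gamma$ containing $y$ thus has dimension

$$|J(y)|-\dim D(y).\tag{2}$$

We call $y\ge p$ a *junction of level $j$* if $|J(y)|=\dim D(y)=j$. By Equation 2, the vertices of $Y_\gamma$ are exactly the junctions it contains. In particular, there are finitely many junctions. The point $p$ is a junction of level zero.

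The next lemma removes the need to know $N$. It parallels an idea of Eppstein and Löffler [6, Lemmas 2 and 9], who enumerate the vertices of an explicitly given polyhedron whose bounded faces have small, unknown dimension.

**Lemma 4** *If there is a junction of level $j$, then there are junctions of all levels $0,\ldots,j$.*

**Proof:** Let $y\ne p$ be a junction. For small $\epsilon>0$, any maximizer $\gamma\in G$ at $y+\epsilon(p-y)$ also lies in $G^y$. Hence $y$ is a vertex of $Y_\gamma$ that does not minimize $\sum_iy[i]$ there, and the sum strictly decreases along some edge of $Y_\gamma$ leaving $y$. The sum is bounded below, so this edge ends at another junction $y'$.

Let $w$ be the midpoint of the edge. Equation 2 gives $|J(w)|=\dim D(w)+1$. Constraints that are tight at $w$ are tight at both endpoints. At each endpoint, $J$ is therefore contained in $J(w)$ and $D$ contains $D(w)$. So the levels of $y$ and $y'$ both lie in $\{\dim D(w),\dim D(w)+1\}$.

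Repeating this step strictly decreases the sum, so we eventually reach $p$. The level goes from $j$ to zero and changes by at most one at each step. □

We can now justify the stopping rule. The witness theorem in [13, Theorem 7] tests whether the vectors of a single action are complete. The following theorem tests all actions at once.

**Theorem 7** *Let $U\subseteq\Gamma'$ be non-empty, and let $s>c\,\Phi\log|U|$ be an integer. Then $U\ne\Gamma'$ if and only if $v_U(x)<v_G(x)$ for some $x\in X_J$ with $|J|\le s$.*

**Proof:** Such an $x$ clearly shows that $U\ne\Gamma'$. Conversely, let $\gamma\in\Gamma'-U$ have a witness $x_0$. Then $Y_\gamma$ contains $p+\lambda x_0$ for large $\lambda$. Since $Y_\gamma$ contains no line, it has a vertex $y$, which is a junction.

Suppose the level of $y$ is at most $s$. The vector $\gamma$ is a vertex of $\operatorname{conv}G$, and so of $\operatorname{conv}G^y$. Lemma 3 gives it a witness $x\in X_{J(y)}$, and $v_U(x)<v_G(x)$.

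Otherwise, Lemma 4 gives a junction $y'$ of level exactly $s$. The polytope $\operatorname{conv}G^{y'}$ has dimension $s>c\,\Phi\log|U|$, so by Theorem 5 it has more than $|U|$ vertices. One of them is not in $U$, and Lemma 3 gives it a witness $x\in X_{J(y')}$. Again $v_U(x)<v_G(x)$. □

**Proof of Theorem 1:** Each successful call to `missing` returns a new vector of $\Gamma'$. By Theorem 7, a call fails only when $U=\Gamma'$. There are thus $N$ calls, each with $s=O(\Phi\log2N)$.

A call examines at most $(n+1)^s$ sets $J$. For each $J$ there are $|U|$ weight polytopes. A vertex of such a polytope is found by making $|J|$ of its $|U|+|J|$ inequalities tight. So each $J$ requires at most $(N+1)^{s+1}$ linear systems, feasibility checks, and calls to `best`.

All numbers involved have bit length polynomial in $L$ and $t$. A call to `best` makes $O((|A||Z|)^t)$ recursive calls, and it takes time $L^{O(\Phi)}$ because $t\le\Phi$. The product of these bounds is $(L+N)^{O(\Phi\log2N)}$. □

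## 5 Conclusions

When the numbers of actions, input vectors, and updates are fixed, an exact value function can be found in time quasi-polynomial in the input and in its own size. Under ETH, the exponent cannot be improved by more than a constant factor. In this setting there is no need to construct the vectors of each action, or the value functions of earlier stages.

The constant $c$ is not optimized, and the algorithm is unlikely to compete with incremental pruning as written. For a fixed POMDP, $\Phi$ also grows exponentially with the horizon, as Theorem 4 shows the worst-case exponent must. It remains to be seen whether junctions have low level in typical problems, in which case a search over the sets $X_J$ could be useful well beyond the range of our guarantee.

## A Appendix

### A.1 Proof of Theorem 5

The plan is to compare the average of $v_F$ over an arbitrary random direction with its average over a Gaussian direction. Sums over observations do not weaken this comparison, and each maximization over actions weakens it by a factor of about $\sqrt{|A|}$.

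For a positive semidefinite matrix $\Sigma$, let $w_\Sigma(F)=\mathbb E\,v_F(g)$, where $g$ is Gaussian with mean zero and covariance $\Sigma$. This quantity is non-negative, monotone in $F$, and additive over sums of sets. Also, $w_{\lambda\Sigma}=\sqrt\lambda\,w_\Sigma$ for $\lambda>0$.

We call $F$ *$\kappa$-tame* if

$$\mathbb E\,v_F(\xi)\le\kappa\,w_\Sigma(F)$$

for every $\Sigma$ and every finitely supported random vector $\xi$ with mean zero and covariance at most $\Sigma$ in the semidefinite order.

We use two standard facts about jointly Gaussian variables $g_1,\ldots,g_j$ with mean zero [12, Chapter 3]. If their variances are at most $\sigma^2$, then $\mathbb E\max_ig_i\le\sigma\sqrt{2\ln j}$. If $\mathbb E(g_i-g_{i'})^2\ge\epsilon^2$ for all $i\ne i'$, then Sudakov's inequality gives $\epsilon\sqrt{\log j}\le c_0\,\mathbb E\max_ig_i$, with $c_0$ absolute.

**Lemma 5** *There is an absolute constant $c_1$ such that, for all integers $k\ge2$:*

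1. *a set of at most $k$ vectors is $c_1\sqrt{k/\log k}$-tame;*
2. *translates and sums of $\kappa$-tame sets are $\kappa$-tame;*
3. *a union of at most $k$ sets, each $\kappa$-tame, is $\sqrt k\,(\kappa+c_1)$-tame.*

**Proof:** For part 1, measure distances by $\|\Sigma^{1/2}(u-u')\|$. List $F$ as $u_1,u_2,\ldots$, choosing each $u_j$ with $j\ge2$ to be a remaining point farthest from the set of its predecessors. Call that distance $d_j$. The $d_j$ are non-increasing, so $u_1,\ldots,u_j$ are pairwise at least $d_j$ apart. Sudakov's inequality gives $d_j\le c_0w_\Sigma(F)/\sqrt{\log j}$.

For $\ell\ge0$, let *layer* $\ell$ consist of the $u_j$ with $2^\ell<j\le2^{\ell+1}$. Give each such point a parent among $u_1,\ldots,u_{2^\ell}$ at distance at most $d_{2^\ell+1}$. Bounding a maximum by the root of a sum of squares, we get

$$\mathbb E\max_{u\text{ in layer }\ell}|\xi\cdot(u-\operatorname{parent}(u))|\le2^{\ell/2}d_{2^\ell+1}.$$

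The path of parents from any point to $u_1$ visits each layer at most once, and $\mathbb E\,\xi\cdot u_1=0$. Hence

$$\mathbb E\,v_F(\xi)\le c_0\,w_\Sigma(F)\sum_{\ell:\,2^\ell<k}\frac{2^{\ell/2}}{\sqrt{\log(2^\ell+1)}}.$$

The terms with $2^\ell\le\sqrt k$ add up to $O(k^{1/4})$, and the rest add up to $O(\sqrt{k/\log k})$. This proves part 1.

Part 2 holds because both sides of the defining inequality are additive in $F$ and vanish on singletons.

For part 3, let $F=\bigcup_aF_a$. Let $E_a$ be the event that $a$ is the first index with $v_F(\xi)=v_{F_a}(\xi)$, and ignore events of probability zero. Put $\pi_a=\Pr(E_a)$, and let $\zeta$ be the random vector that equals $\mathbb E[\xi\mid E_a]$ on $E_a$. On $E_a$ we have

$$v_F(\xi)\le v_{F_a}(\xi-\zeta)+v_F(\zeta).$$

Conditional on $E_a$, the vector $\xi-\zeta$ has mean zero and covariance at most $\mathbb E[\xi\xi^{\mathsf T}\mid E_a]\preceq\Sigma/\pi_a$. The first term therefore contributes at most

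$$\sum_a\pi_a\,\kappa\,\pi_a^{-1/2}\,w_\Sigma(F_a)\le\sqrt k\,\kappa\,w_\Sigma(F)$$

to the expectation.

The vector $\zeta$ has mean zero and covariance at most $\Sigma$, and it takes at most $k$ values. Let $F'\subseteq F$ consist of one maximizer for each value. By part 1, $\mathbb E\,v_F(\zeta)=\mathbb E\,v_{F'}(\zeta)\le c_1\sqrt k\,w_\Sigma(F)$. Adding the two bounds proves part 3. □

**Lemma 6** *If $F$ is $\kappa$-tame and $\operatorname{conv}F$ has dimension $d$ and $m$ vertices, then $d\le2\kappa^2\ln m$.*

**Proof:** Assume $d\ge1$. Translate $F$ so that its affine hull is a subspace, and work in that subspace. Following Kiefer and Wolfowitz [11], choose a random vertex $u$ whose covariance $C$ has the largest possible determinant. This determinant is positive. Let $\bar u=\mathbb E\,u$.

Take any vertex $u'$ and put $b=u'-\bar u$. Replacing $u$ by $u'$ with probability $\epsilon$ changes the covariance to $(1-\epsilon)(C+\epsilon bb^{\mathsf T})$. This multiplies the determinant by $(1-\epsilon)^d(1+\epsilon\,b^{\mathsf T}C^{-1}b)$, so maximality implies $b^{\mathsf T}C^{-1}b\le d$.

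It follows that, for Gaussian $g$ with covariance $C^{-1}$, each $g\cdot(u'-\bar u)$ has variance at most $d$. Hence $w_{C^{-1}}(F)\le\sqrt{2d\ln m}$. The vector $\xi=C^{-1}(u-\bar u)$ has mean zero and covariance $C^{-1}$, and so

$$d=\mathbb E\,\xi\cdot u\le\mathbb E\,v_F(\xi)\le\kappa\sqrt{2d\ln m}.\qquad\square$$

To prove Theorem 5, let $\kappa_0=c_1\sqrt{|\Gamma|/\log|\Gamma|}$ and $\kappa_{i+1}=\sqrt{|A|}\,(\kappa_i+c_1)$. We claim that $(MG_i)^y$ is $\kappa_i$-tame for all $M$ and $y$. For $i=0$ this is part 1 of Lemma 5. By Equation 1, $(MG_{i+1})^y$ is the union, over the maximizing actions $a$, of the sets

$$Mr(a)+\sum_z\big(\beta MP(z,a)\,G_i\big)^y.$$

Parts 2 and 3 of Lemma 5 now give the inductive step.

Since $\kappa_0\ge c_1$ and $|A|\ge2$, we have

$$\kappa_t\le|A|^{t/2}\Big(\kappa_0+c_1\sum_{i\ge0}2^{-i/2}\Big)\le5c_1\sqrt\Phi .$$

Lemma 6 gives the theorem with $c=\lceil50c_1^2\rceil$.

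### A.2 Constructed POMDPs

We first show that a maximum of sums of maxima can be realized by updates, and then encode a formula in such a function. The first step extends [13, Theorem 9]. The second borrows from [13, Appendix A.3] the idea of concealing every vector except those of satisfying assignments. Here a fixed number of actions must do the concealing.

#### A.2.1 Realizing a function by updates

Fix $A$, $t\ge1$, $k\ge2$, and finite sets $S_0$ and $Z$. Suppose we are given a vector $\lambda(\sigma,z,i)\in\mathbb Z^{S_0}$ for each action string $\sigma\in A^t$, each $z\in Z$, and each $1\le i\le k$. Let the integer $B\ge1$ bound the absolute values of their components, and put

$$F=\Big\{\sum_z\lambda(\sigma,z,g(z)):\ \sigma\in A^t,\ g:Z\to\{1,\ldots,k\}\Big\}.$$

**Lemma 7** *There is an instance with these $A$, $Z$, and $t$, with $|\Gamma|=k$, and with $|S_0|\le|S|\le|A|^t|S_0|+k+2$, in which $G$ is obtained from $F$ by adding $B|Z|$ to each component and appending zeros. In particular, the useful vectors of $F$ and $G$ correspond.*

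**Proof:** The system states are the pairs $(\omega,\tau)$, where $\omega\in S_0$ and $\tau$ is an action string of length less than $t$, together with $u_0,\ldots,u_k$ and a sink. We identify $\omega$ with the pair whose string is empty. Let all rewards be zero, and let $\beta=1$, $\theta=2Bk|Z|$, and $\Gamma=\{\theta e_{u_1},\ldots,\theta e_{u_k}\}$.

If $|\tau|<t-1$, action $a$ takes $(\omega,\tau)$ to $(\omega,\tau a)$. If $|\tau|=t-1$, then for each $z$ and each $1\le i\le k$, it leads to $u_i$ with observation $z$ with probability

$$\big(\lambda(\tau a,z,i)[\omega]+B\big)/\theta .$$

These probabilities are non-negative and total at most one. The remaining probability leads to $u_0$. The states $u_i$ and the sink lead to the sink. Every transition whose observation is unspecified produces one fixed observation $z_0$.

A run that starts outside $S_0$ is in the sink after $t$ steps and has value zero. A run that starts in $S_0$ sees only $z_0$ during its first $t-1$ steps. A policy tree therefore applies the same string $\sigma$ to all such runs, and it selects a leaf label $g(z)$ from the last observation. Its value at $\omega$ is $\sum_z(\lambda(\sigma,z,g(z))[\omega]+B)$. Every pair $(\sigma,g)$ arises in this way. □

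#### A.2.2 Encoding a formula

Let $m,h\ge1$ be integers, and put $b=|A|^t-1$ and $q=b(k-1)m$. Take a formula with $qh$ variables and $\mu\ge1$ clauses. Each clause is written with exactly three literals, possibly repeated.

Divide the variables into $q$ *blocks* of size $h$. Index the blocks by triples $(a,j,i)$ with $1\le a\le b$, $1\le j\le m$, and $1\le i<k$. An element of $S_0$ is a block together with an assignment to its variables, so $|S_0|=q2^h$.

For a distribution $x$ on $S_0$, let $w_{a,j,i}$ be $q$ times the probability of block $(a,j,i)$. For a literal $\ell$, let $y_\ell$ be $q$ times the probability of the elements that assign "true" to $\ell$. The $w$'s average to one, and $y_\ell+y_{\bar\ell}$ is the $w$ of the block containing the variable of $\ell$.

Each clause has seven *patterns*, namely the triples obtained by negating a proper subset of its three literal occurrences. A satisfying assignment *matches* exactly one pattern of each clause, in the sense of making all three of its literals true. For a pattern $\pi=(\ell_1,\ell_2,\ell_3)$, let

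$$\phi_\pi=8(y_{\ell_1}+y_{\ell_2}+y_{\ell_3})-22.$$

Define

$$f_0=\sum_\pi\max(0,\phi_\pi)$$

and, for $1\le a\le b$,

$$f_a=2\mu-1+504\mu^2\sum_{j=1}^m\max(0,\ w_{a,j,1}-1,\ \ldots,\ w_{a,j,k-1}-1).$$

Constants are read as multiples of $\sum_\omega x[\omega]$. Each of these $|A|^t$ functions is then a sum of maxima of at most $k$ integer linear forms. Assign one function to each action string. After repeating arguments and adding zero terms, we have the data of Lemma 7, with $|Z|=\max(7\mu,m+1)$ and $v_F=\max(f_0,\ldots,f_b)$.

Let $K\subseteq F$ be the set of vectors contributed by $f_1,\ldots,f_b$. Note that $|K|\le bk^m$.

**Lemma 8** *The set $F$ has a useful vector outside $K$ if and only if the formula is satisfiable. The number of such vectors is at most the number of satisfying assignments.*

**Proof:** For an assignment $\alpha$, let $x_\alpha$ be uniform on its $q$ restrictions to the blocks. All the $w$'s equal one at $x_\alpha$, so $v_K(x_\alpha)=2\mu-1$. A matched pattern has $\phi_\pi=2$ there, and every other pattern has $\phi_\pi<0$. If $\alpha$ is satisfying, then $f_0(x_\alpha)=2\mu$, so some useful vector lies outside $K$.

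For each satisfying $\alpha$, let $\gamma_\alpha\in F$ be the vector representing the sum of $\phi_\pi$ over the patterns that $\alpha$ matches. By Lemma 1, it is enough to show that $K$ and these vectors together represent $v_F$.

Take any $x$ with $f_0(x)>v_K(x)$, and let $1+\epsilon$ be the largest $w$ at $x$. Then $\epsilon\ge0$, each $y_\ell$ is at most $1+\epsilon$, and each $\phi_\pi$ is at most $2+24\epsilon$. Thus

$$2\mu-1+504\mu^2\epsilon\le v_K(x)<f_0(x)\le7\mu(2+24\epsilon).$$

This gives $336\mu^2\epsilon<14\mu$, that is, $\epsilon<1/(24\mu)$.

Call a pattern *active* if $\phi_\pi>0$. Every literal of an active pattern has

$$y_\ell>\tfrac{11}{4}-2(1+\epsilon)>\tfrac23 .$$

Since $y_\ell+y_{\bar\ell}\le1+\epsilon<4/3$, the literals of the active patterns are mutually consistent. In particular, each clause has at most one active pattern. If some clause had none, we would get

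$$f_0(x)\le(\mu-1)(2+24\epsilon)<2\mu-1\le v_K(x),$$

contrary to the choice of $x$. The active patterns are therefore exactly those matched by some satisfying assignment $\alpha$, and $f_0(x)=x\cdot\gamma_\alpha$. □

### A.3 Proofs of Theorems 2–4

We identify $F$ with $G$ by Lemma 7, and we write $k=|\Gamma|$.

**Proof of Theorem 2:** Fix $|A|$, $k$, and $t$. Take a formula on $\nu$ variables, with $O(\nu^3)$ clauses after duplicates are removed. Put $h=m\lceil\log k\rceil$, and choose the least $m\ge2$ for which $qh\ge\nu$. Since $qh$ is a constant times $m^2$, we have $qh=(1+o(1))\nu$ and $h=\Theta(\sqrt\nu)$. Add $qh-\nu$ new variables and force them to be true by new clauses. This preserves the number of satisfying assignments.

The resulting instance and the set $K$ can be written down in time $2^{O(\sqrt\nu)}$. For large $\nu$ we have $L\le2^{2h}\nu^{O(1)}\le2^{3h}$. If the formula has at most one satisfying assignment, Lemma 8 gives

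$$N\le bk^m+1\le q2^h\le|S|.$$

Moreover,

$$\Phi\le\frac{4b(k-1)}{\log k}=\frac{4q}{m\log k},\tag{3}$$

and $h\le2m\log k$, so $\Phi h\le8q$. Therefore

$$L^{\delta\Phi\log L}\le2^{9\delta\Phi h^2}\le2^{72\delta qh}=2^{(72\delta+o(1))\nu}.$$

Run the supposed algorithm for the number of steps that it is allowed when $N\le|S|$. Declare the formula unsatisfiable if and only if the algorithm halts and returns a subset of $K$. This is correct by Lemma 8, and it contradicts ETH when $\delta=\eta/100$.

For the second statement, restrict the reduction to formulas with at most one satisfying assignment, so that $N\le|S|$ always holds. Calabro, Impagliazzo, Kabanets, and Paturi [3] show that, under randomized ETH, there is an $\eta'>0$ such that satisfiability of these formulas cannot be decided in time $O(2^{\eta'\nu})$. Take $\delta=\eta'/100$. □

**Proof of Theorem 3:** Take $t=m=h=1$, with $(|A|,k)$ equal to $(2,\nu+1)$ or $(\nu+1,2)$. Then $q=\nu$, the instance has polynomial size, and $|K|\le2\nu$. Run the algorithm for the time allowed by $N\le2\nu$, and decide as above. □

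**Proof of Theorem 4:** The horizon-$T$ value function is $H^{T-1}v_\Gamma$, where $\Gamma=\{r(a):a\in A\}$. If some rewards coincide, pad $\Gamma$ to $|A|$ vectors with dominated ones. Theorem 1 gives the upper bound.

For the lower bound, use Lemma 7 with $A=\{1,\ldots,k\}$ and $t=T-1$, and replace $\Gamma$ by rewards as follows. Add a state $u_*$, in which every action earns $\theta$ and leads to the sink. In $u_i$, action $a=i$ earns $\theta$ and leads to the sink, while every action $a\ne i$ earns nothing and leads to $u_*$.

A run that starts in $S_0$ reaches some $u_i$ with one action left, and that action plays the role of the leaf label. A run that starts at any other state except the sink either starts at $u_*$ or is at some $u_i$ with at least two actions left. It earns exactly $\theta$ under every policy. The set of policy values is thus a translate of $G$, and the proof of Theorem 2 applies. □

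Finally, we show that Theorem 6 is tight. Take an unsatisfiable formula, and choose $m$ with $k^m\ge b$. Then $H^tv$ is a linear function plus a non-negative penalty. Among distributions on $S_0$, the penalty vanishes exactly when all the $w$'s equal one.

Suppose that $x_\alpha$ is the midpoint of two points of a linear region. Both are supported within the support of $x_\alpha$. Both also have zero penalty, since the penalty is linear on the region. So both equal $x_\alpha$, which is therefore a vertex with $q$ non-zero components. Since $\log N\le2m\log k$, Inequality 3 gives $q\ge\Phi\log N/8$.
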